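# STRONG APPROXIMATION OF ORDER STATISTICS WITH MOVING RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k_n\uparrow$ and $p_n=k_n/n\downarrow$. The Bahadur–Kiefer representation couples the centered uniform order statistics $nU_{\lceil k_n\rceil,n}-k_n$, jointly in $n$, with a Kiefer process, with error $k_n^{1/4}$ up to logarithms. Under a regularity condition on the ranks, we construct a coupling whose error is at most $\ell_n^{1/4}$ times a power of $\log n$, where $\ell_n=\min(k_n^{1/2},1/\varepsilon_n)$ and $\varepsilon_n=n\log(p_n/p_{n+1})$. If moreover $\ell_n\to\infty$, no coupling has error $o(\ell_n^{1/4})$. For intermediate ranks such as $k_n=n^\gamma$, $0<\gamma<1$, the error is thus only a power of $\log n$. For two distinct proportional ranks of this kind taken together, we prove that the exponent $1/4$ of $k_n$ cannot be lowered.

*AMS subject classifications.* 60F15, 60F17, 62G30.

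*Key words and phrases.* Intermediate order statistics, tail quantile process, Kiefer process, strong approximation, Gaussian interpolation.

## 1. Introduction and statements of results

Consider independent observations $U_1,U_2,\dots$ from the uniform law on $(0,1)$. Write $G_n$ for the empirical distribution function of the first $n$ of them, $U_{1,n}\le\dots\le U_{n,n}$ for their order statistics, and $U_n(s)=U_{\lceil ns\rceil,n}$. We use the quantile process in the form
$$X_n(s)=n\{U_n(s)-s\},\qquad 0<s<1.$$
A Kiefer process is a sum $K(n,s)=B_1(s)+\dots+B_n(s)$ of independent Brownian bridges. We abbreviate "with probability 1" to "wp 1".

Let $k_n$ be real numbers such that
$$0<k_n<n,\qquad k_n\uparrow,\qquad p_n=k_n/n\downarrow. \tag{1.1}$$
Monotonicity is meant in the weak sense, and the limit of $p_n$ may be zero or positive. When $k_n/\log\log n\to\infty$, Theorem 5 of Einmahl and Mason (1988) and the approximation of Komlós, Major and Tusnády (1975) supply a Kiefer process for which, wp 1,
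$$\sup_{0<s\le p_n}|X_n(s)-K(n,s)|=O\big(k_n^{1/4}(\log n)^{1/2}(\log\log n)^{1/4}+\log^2n\big). \tag{1.2}$$

The factor $k_n^{1/4}$ is the cost of passing through the empirical process. This paper asks how much of that cost is unavoidable if one follows the order statistic $U_n(p_n)$ as the sample grows. The answer depends on the speed at which the level $p_n$ moves. Put
$$\varepsilon_n=n\log(p_n/p_{n+1})\in[0,1],\qquad \ell_n=\min\big(k_n^{1/2},\,1/\varepsilon_n\big). \tag{1.3}$$
Informally, the order statistic hops between neighboring sample points, and $\ell_n$ is the number of times it crosses a typical visited spacing while the sample size doubles. Our regularity condition is that, for some $A<\infty$,
$$A^{-1}\ell_m\le \ell_n\le A(n/m)^{1/2}\ell_m,\qquad m\le n. \tag{1.4}$$
It holds automatically if $\liminf\varepsilon_n>0$ or if $\varepsilon_n=O(k_n^{-1/2})$. Finitely many ranks may be altered, so (1.1) and (1.4) are needed only for large indices.

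**THEOREM 1.** *Assume* (1.1) *and* (1.4). *The sequence $U_1,U_2,\dots$ and a Kiefer process $K$ can be defined on one probability space so that, wp 1,*
$$X_n(p_n)-K(n,p_n)=O\big(\ell_n^{1/4}(\log n)^a\big),$$
*where $a$ is an absolute constant.*

The factor $\ell_n^{1/4}$ cannot be reduced.

**THEOREM 2.** *Assume* (1.1), (1.4) *and $\ell_n\to\infty$. There is a $c>0$ such that, for every Kiefer process $K$ defined on the same space as the sample, wp 1,*
$$\limsup_{n\to\infty}\ \ell_n^{-1/4}\,|X_n(p_n)-K(n,p_n)|\ge c .$$

Computing $\ell_n$ gives the following cases.

**COROLLARY.** (I) *If* (1.1) *holds and $\liminf\varepsilon_n>0$, the error can be made $O((\log n)^a)$. This covers $k_n=n^\gamma(\log n)^b$ with $0<\gamma<1$ and $b$ real. A power of $\log n$ is also attainable for $k_n=n/(\log n)^b$, $b>0$.*

(II) *If $p_n=p+n^{-b}$ with $0<p<1$ and $b>0$, the infimum of the exponents $\rho$ for which the error can be made $O(n^\rho)$ wp 1 is $\min(b/4,1/8)$. A constant level behaves like the case $b\ge1/2$.*

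The logarithmic rate in (I) is lost as soon as a second rank is added.

**THEOREM 3.** *Assume* (1.1), *$\liminf\varepsilon_n>0$ and $\liminf\log k_n/\log n>0$, and fix $0<s<1$. There is a $c>0$ such that, for every Kiefer process $K$ defined on the same space as the sample, wp 1,*
$$\limsup_{n\to\infty}\ k_n^{-1/4}\max_{v\in\{sp_n,\,p_n\}}|X_n(v)-K(n,v)|\ge c .$$

**REMARK 1.** For the ranks of Theorem 3, the bound (1.2) is therefore optimal for the tail quantile process, up to logarithms. The reason is that the upper order statistic runs through spacings which the lower one crossed earlier. It does so after a random delay, whereas the corresponding delay in the Kiefer process is deterministic.

**REMARK 2.** Let $Q$ be a twice differentiable quantile function with $Q'>0$ and $\sup_s s(1-s)|Q''(s)|/Q'(s)<\infty$. If $k_n/\log\log n\to\infty$, Taylor's formula and Lemma 7 of Einmahl and Mason (1988) give, wp 1,
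$$n\{Q(U_n(p_n))-Q(p_n)\}/Q'(p_n)=X_n(p_n)+O(\log\log n).$$
Under these conditions Theorem 1 carries over to samples with quantile function $Q$.

**REMARK 3.** We do not determine the best power of $\log n$ in Theorem 1. In particular, we do not prove that $O(\log n)$ is attainable in part (I) of the Corollary.

**REMARK 4.** Csörgő and Révész (1978) approximated $X_n$ within $O(\log n)$ by rescaled Brownian bridges whose joint law in $n$ is unspecified. They also approximated it by a Kiefer process, at the rate $n^{1/4}(\log n)^{1/2}(\log\log n)^{1/4}$ of Kiefer (1970). Deheuvels (1997, 1998) showed that the latter rate is optimal for the supremum over all levels. Theorem 3 is a two-level counterpart of his result in the tail. Deheuvels (2000) obtained smaller errors with iterated Kiefer processes, which are not Gaussian; equation (2.1) below also underlies his construction. For intermediate ranks, the earlier approximations known to us that hold jointly in $n$ go through a Bahadur representation. For such representations see Watts (1980), Einmahl and Mason (1988) and Gribkova and Helmers (2011).

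A change of Gaussian partner is known to remove a fourth-root error for renewal processes [Csörgő, Horváth and Steinebach (1987)] and for certain random time changes [Merlevède and Rio (2015)]. Our proof uses Gaussian interpolation as in Slepian (1962) and integration by parts along an adapted shift as in Bismut (1981). The idea of bounding a transport distance by the conditional mean of a velocity comes from optimal transport; compare Ledoux, Nourdin and Peccati (2015).

## 2. Proofs of the theorems

The proofs rest on four known results.

**FACT 1** [Komlós, Major and Tusnády (1975)]. *On a suitable space there is a Kiefer process $K_0$ with $\sup_s|n\{s-G_n(s)\}-K_0(n,s)|=O(\log^2n)$ wp 1. Consequently, wp 1 and uniformly in $s$,*
$$X_n(s)=K_0(n,U_n(s))+O(\log^2n). \tag{2.1}$$

**FACT 2** [Dudley's and Borell's inequalities; see Adler and Taylor (2007)]. *Let a separable centered Gaussian family have variances at most $1$. Suppose that $M\ge3$ and that, for each $0<e\le1$, the family is covered by $(M/e)^d$ balls of $L^2$ radius $e$. Then the supremum of its absolute values exceeds $C_d(\log M)^{1/2}+y$ with probability at most $2\exp(-y^2/2)$, $y>0$.*

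**FACT 3** [Kantorovich and Rubinstein; see Villani (2003)]. *For integrable random vectors $Y,Y'$ in a finite-dimensional normed space, the minimum of $E\|Y-Y'\|$ over all couplings equals the supremum of $E\Phi(Y)-E\Phi(Y')$ over continuously differentiable $1$-Lipschitz functions $\Phi$.*

**FACT 4** [Sakhanenko (1984)]. *Independent centered variables $\xi_1,\dots,\xi_m$ bounded by $1$ can be coupled with independent centered normal variables $\gamma_i$ of the same variances so that, for an absolute $c>0$,*
$$E\exp\Big(c\max_{j\le m}\Big|\sum_{i\le j}(\xi_i-\gamma_i)\Big|\Big)\le2+\sum_{i\le m}E\xi_i^2 .$$

Couplings with a common marginal are glued by Lemma A1 of Berkes and Philipp (1979). Positive constants $c,C$, and those implied by $\asymp$, may depend on $\{k_n\}$. We write $L_t=\log(t\vee3)$ and $\Delta y_t=y_t-y_{t-1}$. By (1.4) we may replace $\ell_n$ with the comparable sequence $1\vee\max_{m\le n}\ell_m$, and we do so from now on.

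### Proof of Theorem 1

We shall join a process close to the order statistics to the Gaussian target by a family of processes $Y^\theta$. Fact 3 reduces the theorem to a bound on the conditional mean of $\partial Y^\theta/\partial\theta$ given $Y^\theta$, which turns out to be much smaller than the derivative itself.

In this proof $r,s,t,n$ are integer times. Put
$$\sigma_t^2=p_t(1-p_t),\qquad m_t=t\sigma_t,\qquad x_t=\log\frac{p_t}{1-p_t},\qquad I_t=[x_t-2,\,x_1+2].$$
The interval $I_t$ has length $O(L_t)$. Each of $p_t,k_t,\ell_t$ changes by a bounded factor when $t$ doubles, and
$$m_t^2\asymp tk_t,\qquad |\Delta m_t|\le Cm_t/t,\qquad 0\le-\Delta x_t\asymp\varepsilon_{t-1}/t\le C/(t\ell_t). \tag{2.2}$$
Moreover,
$$\min\{1,(t-s)/s\}\le C\ell_s\big(|x_t-x_s|+\ell_s/k_s\big),\qquad s\le t. \tag{2.3}$$
Indeed, fix a small $c$. If $\ell_s\ge ck_s^{1/2}$, then (2.3) is trivial. Otherwise the minimum in (1.3) equals $1/\varepsilon_r$ for $s\le r\le2s$, so that $\varepsilon_r\asymp1/\ell_s$ there.

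*Decomposition into scales.* Define $Z_t(x)$ by
$$Z_t\Big(\log\frac v{1-v}\Big)=\frac{K_0(t,v)}{\{v(1-v)\}^{1/2}} .$$
Its covariance is $(s\wedge t)e^{-|x-y|/2}$, and
$$e^{-|x|/2}=(2\pi)^{-1/2}\int_0^\infty \exp\Big(-\frac{x^2}{2b^2}-\frac{b^2}8\Big)\,db .$$
Let $\delta$ range over $1/2,1/4,\dots$. Let $\rho_\delta(x)$ be the contribution of $\delta<b\le2\delta$ to the right side, and $\rho_*(x)$ that of $b>1$. These are smooth covariance functions. With $w(x)=(1+x^2)^{-1}$,
$$|\rho_\delta^{(i)}(x)|\le C_i\,\delta^{1-i}\,w(x/\delta),\qquad i\ge0. \tag{2.4}$$
After enlarging the space, we may write
$$Z_t=\Gamma_t+\sum_{r\le t}\sum_\delta f_{r,\delta},\qquad \Gamma_t=\sum_{r\le t}f_{r,*},$$
where the $f_{r,\delta}$ and $f_{r,*}$ are independent centered stationary Gaussian processes with covariances $\rho_\delta$ and $\rho_*$. The series converges locally uniformly by Fact 2. Let $\{g_{r,\delta}\}$ be an independent copy of $\{f_{r,\delta}\}$.

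**LEMMA 1.** *On an enlarged space, $\Gamma_t(x_t)=S_t+S_t^*$, where $S$ is a centered Gaussian random walk with step variance $\kappa^2>0$, and $S$, $S^*$ and $\{f_{r,\delta},g_{r,\delta}\}$ are independent.*

**PROOF.** Take finitely supported real $a_t$ and $|\omega|\le1$, and put $A_r=\sum_{t\ge r}a_te^{i\omega x_t}$. Summation by parts and (2.2) give $|\sum_{t\ge r}a_t|\le|A_r|+C\sum_{t>r}|A_t|/t$. By the dual form of Hardy's inequality,
$$\sum_{s,t}a_sa_t(s\wedge t)\le C\sum_r|A_r|^2=C\sum_{s,t}a_sa_t(s\wedge t)\cos\omega(x_s-x_t).$$
The spectral measure of $\rho_*$ charges $[-1,1]$. Hence $(s\wedge t)\{\rho_*(x_s-x_t)-\kappa^2\}$ is nonnegative definite for small $\kappa$. Take it as the covariance of $S^*$. □

*The interpolation.* Fix a smooth nondecreasing $\chi$ equal to $0$ on $(0,1]$ and to $\pi/2$ on $[2,\infty)$. For $\theta\ge1$ put $\chi_{r,\delta}=\chi(\theta L_r/(k_r\delta))$ and
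$$F_t=\sum_{r\le t}\sum_\delta\cos\chi_{r,\delta}\,f_{r,\delta},\qquad H_t=\sum_{r\le t}\sum_\delta\sin\chi_{r,\delta}\,g_{r,\delta}.$$
A dot denotes $\theta\,\partial/\partial\theta$, and a prime on a field denotes $\partial/\partial x$. Note that
$$\cos\chi_{r,\delta}\ne0\ \Rightarrow\ k_r\delta>\theta L_r/2,\qquad \sin\chi_{r,\delta}\ne0\ \Rightarrow\ k_r\delta<\theta L_r. \tag{2.5}$$
Also, $\dot\chi_{r,\delta}$ is bounded, and it vanishes unless both inequalities hold.

Set
$$\tau_t=\min(k_t,\theta^2,\theta\ell_t),\qquad T_t=\tau_t/p_t .$$
Both are nondecreasing in $t$. We have $\tau_t\ge c$, $1\le T_t\le t$ and $T_{2t}\le CT_t$. For almost every $\theta$, $|\dot T_t|\le2T_t$. Starting with $\bar Y_1=0$, define $Y=Y^\theta$ recursively by
$$\begin{gathered}u_t=\tanh(\bar Y_t/m_t),\qquad z_t=x_t+u_t,\\ Y_t=\Gamma_t(x_t)+H_t(x_t)+F_t(z_t),\qquad \bar Y_{t+1}=\bar Y_t+(Y_t-\bar Y_t)/T_t .\end{gathered} \tag{2.6}$$
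Thus $z_t$ is a function of $Y_1,\dots,Y_{t-1}$. As $\theta$ grows, the scales pass one after another from the random position $z_t$ to the deterministic position $x_t$. For $\theta\ge t$ we have $F_t=0$ and $Y_t^\theta=Y_t^\infty$, where $\{\sigma_tY_t^\infty\}$ has the law of $\{K(t,p_t)\}$.

For $t\ge2$ we have $\bar Y_t=\sum_{s<t}q_{t,s}Y_s$, with $q_{t,s}=T_s^{-1}\prod_{s<r<t}(1-1/T_r)$. Since $T_1=1$ and $T_t\uparrow$,
$$\sum_{s<t}q_{t,s}=1,\qquad \sum_{s<t}q_{t,s}(t-s)\le T_t. \tag{2.7}$$

*We write $V\prec V'$ if $|V|\le\Xi L_t^aV'$ simultaneously for all indices involved. Here $t$ is the largest time in the statement, $a$ is an absolute constant, and $\Xi$ is a random variable. It may depend on $\theta$ and on the horizon $N$ used below, but each of its moments is bounded uniformly in both.*

Let $s\le t$ and $x,y\in I_t$, and let $J$ be any of $Z,\Gamma,F,H$. Fact 2 gives
$$J_t(x)\prec t^{1/2},\qquad J_t(x)-J_s(y)\prec(1+t-s+t|x-y|)^{1/2}, \tag{2.8}$$
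and, uniformly on $I_t$,
$$|Z_t-\Gamma_t-F_t|+|H_t|+|\dot F_t|+|\dot H_t|\prec(\theta/p_t)^{1/2}, \tag{2.9}$$
$$\Gamma_t'\prec t^{1/2},\qquad |F_t'|+|\dot F_t'|\prec m_t\theta^{-1/2},\qquad F_t''\prec t^2. \tag{2.10}$$
To check these, note that all covering numbers are polynomial in $t$ and the inverse radius. The variances in (2.8) are dominated by those for $Z$. By (2.4) and (2.5), the variances in (2.9) are at most $C\sum_{r\le t}\theta L_r/k_r\le C\theta L_t^2/p_t$. That of $F_t''$ is at most $Ct^4$, and those of $F_t'$ and $\dot F_t'$ are at most
$$C\sum_{r\le t}\frac{k_r}{\theta L_r}\le \frac{Cm_t^2}{\theta L_t}. \tag{2.11}$$

**LEMMA 2.** *For $s\le t$,*
$$\begin{gathered}|Y_t|+|\bar Y_t|\prec t^{1/2},\qquad Y_t-\bar Y_t\prec T_t^{1/2},\qquad u_t\prec k_t^{-1/2},\\ \Delta u_t\prec t^{-1}\tau_t^{-1/2},\qquad (u_t-u_s)^2\prec k_s^{-1}\min\{1,(t-s)/s\}.\end{gathered}$$

**PROOF.** The first and third bounds follow from (2.8). Put $e_t=1+\max_{r\le t}|Y_r-\bar Y_r|T_r^{-1/2}$. For $t/2\le s<t$, (2.2) and (2.6) give
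$$|u_t-u_s|\le\frac{|\bar Y_t-\bar Y_s|}{m_t}+\frac{C(t-s)|\bar Y_s|}{tm_t}\prec\frac{e_t(t-s)}{t\tau_t^{1/2}} . \tag{2.12}$$
By (2.8), therefore, $Y_t-Y_s\prec\{e_t(t-s)\}^{1/2}$. This also holds for $s<t/2$, by the first bound. Averaging with the weights in (2.7) yields $e_t\prec e_t^{1/2}$, so $e_t\prec1$. This proves the second and fourth bounds.

The last bound follows from the third if $t>2s$, and from (2.12) if $t\le 2s$ and $t-s\le T_t$. In the remaining case $\bar Y_t-\bar Y_s\prec|Y_t-Y_s|+T_t^{1/2}\prec(t-s)^{1/2}$, and the first inequality in (2.12) applies. □

**LEMMA 3.** *There is an absolute $a$ such that, for each fixed $\theta$, wp 1, $X_n(p_n)-\sigma_nY_n^\theta=O(L_n^a)$.*

**PROOF.** In this proof $\Xi$ is only required to be finite, and it absorbs $\theta$. Write $X_n=X_n(p_n)$. From (2.1) and $K_0(n,v)\prec(1+nv)^{1/2}$ we get $X_n\prec k_n^{1/2}$. Also $\sigma_nY_n\prec k_n^{1/2}$. We may therefore confine attention to large $n$ for which $k_n$ exceeds a large fixed power of $L_n$. Along these $n$, both $X_n/k_n$ and $Y_n/m_n$ tend to $0$.

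We claim that both $y=X_n/\sigma_n$ and $y=Y_n$ satisfy
$$y-Z_n(x_n+y/m_n)\prec p_n^{-1/2}. \tag{2.13}$$
For the first, let $V=U_n(p_n)$. Taylor's formula gives
$$\log\frac V{1-V}-x_n-\frac y{m_n}\prec\frac1{k_n},\qquad \frac{\{V(1-V)\}^{1/2}}{\sigma_n}-1\prec k_n^{-1/2},$$
and (2.13) follows from (2.1) and (2.8). For the second, (2.9), (2.10) and Lemma 2 give $Y_n-Z_n(z_n)\prec p_n^{-1/2}$. Since $T_n\le\theta^2/p_n$ and $|\tanh v-v|\le v^2$, we also have $z_n-x_n-Y_n/m_n\prec1/k_n$. Now use (2.8) again.

By (2.13) and (2.8), the distance $d$ between the two values of $y$ satisfies $d\prec p_n^{-1/2}+(dp_n^{-1/2})^{1/2}$. Hence $d\prec p_n^{-1/2}$. □

The next lemma bounds the time that $z_s$ spends near any point.

**LEMMA 4.** *Uniformly in real $x$, in $R=2,4,8,\dots$ and in $\delta\ge\theta/(2k_{2R})$,*
$$\sum_{R\le s<2R}w\big((z_s-x)/\delta\big)\prec R\delta\ell_R .$$

**PROOF.** We omit the subscript $R$. It suffices to bound the number of $s\in[R,2R)$ with $|z_s-x|\le\delta$, for $x\in\delta\mathbb Z\cap I_{2R}$. Call such an $s$ a visit. Note that $R\delta\ge1/4$.

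If two visits are $hR$ apart, then (2.3) and Lemma 2 give $h\prec\ell\{\delta+(h/k)^{1/2}+\ell/k\}$. All visits therefore lie in an interval of length
$$\prec R\ell\delta+R\ell^2/k. \tag{2.14}$$
This settles the case $\ell\le k\delta$.

For the other case, put $\gamma_s=S_s^*+H_s(x_s)+F_s(x)-m_s(x-x_s)$. This sequence is independent of $S$. We have $m\delta\ge c\theta p^{-1/2}\ge cT^{1/2}$, so Lemma 2 gives $m_su_s-Y_s\prec m\delta$. Together with (2.10), this shows that $S_s+\gamma_s\prec m\delta$ at every visit.

Condition on $\gamma$. For an integer interval $J$ and $y\ge1$, let $\mathcal N$ count the $s\in J$ with $|S_s+\gamma_s|\le y$. Given the walk up to any time in $J$, the expected count from that time on is at most $Cy|J|^{1/2}$, by the bound on the normal density. Kac's moment argument gives $E\mathcal N^j\le j!\,(Cy|J|^{1/2})^j$.

There are polynomially many choices of $J$, $x$, $\delta$ and integer $y\le R$, and the case $y>R$ is trivial. Hence $\mathcal N\prec y|J|^{1/2}$ for all choices at once. When $\ell>k\delta$, (2.14) now shows that the number of visits is $\prec m\delta(R\ell^2/k)^{1/2}\asymp R\delta\ell$. □

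Let $\hat z_n$ be a point of $n^{-2}\mathbb Z$ nearest to $z_n$, and define
$$\xi_{n,x}=\dot F_n(x)+\dot H_n(x_n),\qquad \zeta_{n,x}=T_n^{1/2}m_n^{-1}F_n'(x).$$

**LEMMA 5.** *There is an integer-valued $\theta^*\ge1$, with finite moments of all orders, such that the following holds for almost every $\theta$. There are functions $b_n\prec1$ of $Y_1,\dots,Y_{n-1}$ for which $P_n=\xi_{n,\hat z_n}+b_n\zeta_{n,\hat z_n}$ satisfies*
$$P_n\prec(\theta/p_n)^{1/2},\qquad 1(\theta^*\le\theta)\dot Y_n-P_n\prec p_n^{-1/2}.$$

**PROOF.** Let $\theta^*$ be the least positive integer such that $|F_t'(x)|\le m_t/2$ for all $t$, all $x\in I_t$ and all real $\theta\ge\theta^*$. Apply Fact 2 and (2.11) with $(\theta,x)$ ranging over $[i,i+1]\times I_t$. For large $i$, the probability of a violation there is at most $2\exp(-ciL_t)$. Summing over $t$ and $i$ gives $P(\theta^*>i)\le Ce^{-ci}$.

Differentiation of (2.6) gives
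$$\dot{\bar Y}_n=\sum_{s<n}q_{n,s}\{\dot Y_s-(\dot T_s/T_s)(Y_s-\bar Y_s)\}.$$
Hence
$$\dot Y_n=\xi_{n,z_n}+b_n\zeta_{n,z_n}+(1-u_n^2)\frac{F_n'(z_n)}{m_n}\sum_{s<n}q_{n,s}\dot Y_s, \tag{2.15}$$
where, by Lemma 2,
$$b_n=-(1-u_n^2)T_n^{-1/2}\sum_{s<n}q_{n,s}(\dot T_s/T_s)(Y_s-\bar Y_s)\prec1 .$$

By (2.9) and (2.10), the first two terms in (2.15) are $\prec(\theta/p_n)^{1/2}$, and replacing $z_n$ by $\hat z_n$ changes them by $\prec1$. On $\{\theta^*\le\theta\}$ the last term is at most $\frac12\max_{s<n}|\dot Y_s|$ in modulus. On this event, then, $\max_{s\le n}|\dot Y_s|\prec(\theta/p_n)^{1/2}$, and (2.10) shows that the last term is in fact $\prec p_n^{-1/2}$. On the complementary event, $P_n\prec(\theta^*/p_n)^{1/2}\prec p_n^{-1/2}$. □

Fix a horizon $N$ and let $\mathcal Y=\sigma(Y_1,\dots,Y_N)$. Let $\xi$ be one of $\xi_{n,x},\zeta_{n,x}$, with $x$ nonrandom. Put
$$\psi_s(z)=E[\xi\{F_s(z)+H_s(x_s)\}],\qquad \Psi_s=\psi_s(z_s),\qquad\Psi_0=0,$$
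$$M(\xi)=\kappa^{-2}\sum_{s\le N}\Delta\Psi_s\,\Delta S_s,\qquad V(\xi)=\sum_{s\le N}(\Delta\Psi_s)^2 .$$

**LEMMA 6.** $E[\xi\mid\mathcal Y]=E[M(\xi)\mid\mathcal Y]$.

**PROOF.** We may assume $v=E\xi^2>0$. Condition on $S^*$ and on the fields $F_s(\cdot)+H_s(x_s)-\xi\psi_s(\cdot)/v$, all of which are independent of $(\xi,S)$. Then
$$Y_s=S_s+\xi\Psi_s/v+\phi_s,$$
where $\Psi_s$ and $\phi_s$ are functions of $Y_1,\dots,Y_{s-1}$. The joint density of $(\xi,Y_1,\dots,Y_N)$ is thus proportional to
$$\exp\Big\{-\frac{\xi^2}{2v}-\frac1{2\kappa^2}\sum_{s\le N}(\Delta Y_s-\Delta\phi_s-\xi\Delta\Psi_s/v)^2\Big\},$$
with $Y_0=\phi_0=0$. Its logarithmic derivative in $\xi$ is $\{M(\xi)-\xi\}/v$. Integrating in $\xi$ shows that this has conditional mean zero given $\mathcal Y$. □

The following estimate is the core of the proof.

**LEMMA 7.** *Put $v_n^2=(1+\ell_n/\theta)/p_n$. At $x=\hat z_n$, both $V(\xi_{n,x})$ and $V(\zeta_{n,x})$ are $\prec v_n^2$. The logarithmic factor here is a power of $L_n$, whatever the value of $N\ge n$.*

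**PROOF.** In both cases $\Psi_s$ is a sum over $\delta$ of products $a_sD_s$. For $\xi_{n,x}$,
$$a_s=\sum_{r\le s\wedge n}\dot\chi_{r,\delta}\sin\chi_{r,\delta}\cos\chi_{r,\delta},\qquad D_s=\rho_\delta(x_s-x_n)-\rho_\delta(z_s-x).$$
For $\zeta_{n,x}$,
$$a_s=\sum_{r\le s\wedge n}\cos^2\chi_{r,\delta},\qquad D_s=T_n^{1/2}m_n^{-1}\rho_\delta'(x-z_s).$$
In either case $|\Delta a_s|\le C\,1(s\le n)$, and $a_s=0$ unless $k_{s\wedge n}\delta>\theta/2$. Only $O(L_n)$ values of $\delta$ occur, so we may treat them one at a time.

Write $\Delta(a_sD_s)=D_s\Delta a_s+a_{s-1}\Delta D_s$. For $s\le n$, (2.4) and Lemma 2 give $D_s\prec k_s^{-1/2}$. Therefore
$$\sum_s(D_s\Delta a_s)^2\prec\sum_{s\le n}1/k_s\prec1/p_n .$$
For $R=2,4,\dots$ put $\bar R=R\wedge n$. We shall prove that
$$Q_R:=p_n\sum_{R\le s<2R}(a_{s-1}\Delta D_s)^2\prec\frac{\bar R}R\Big(1+\frac{\ell_R}\theta\Big), \tag{2.16}$$
the logarithmic factor being a power of $L_{R\vee n}$. Since $\ell_R\le C(R/n)^{1/2}\ell_n$ for $R>n$, summation over $R$ will then give the lemma.

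We may assume $\delta\ge\theta/(2k_{2R\wedge n})$, for otherwise $Q_R=0$. In the block $R\le s<2R$,
$$|a_{s-1}|\le C\bar R,\qquad |\Delta x_s|\le \frac C{R\ell_R}\le C\delta,\qquad \Delta u_s\prec \frac1{R\tau_R^{1/2}}\prec\delta .$$
Since $w(y+h)\le2(1+h^2)w(y)$, intermediate points in the mean value theorem may be replaced by endpoints. Put $w_s=w((z_s-x)/\delta)$.

*The case of $\zeta_{n,x}$.* Here $p_nT_n/m_n^2\asymp\tau_n/(nk_n)$. By (2.4) and Lemma 4,
$$Q_R\prec\frac{\tau_n}{nk_n}\cdot\frac{\bar R^2}{\delta^2}\cdot\frac{R\delta\ell_R}{R^2}\Big(\frac1{\ell_R^2}+\frac1{\tau_R}\Big)\le C\,\frac{\bar R^2k_{\bar R}\tau_n}{Rnk_n\tau_R}\Big(1+\frac{\ell_R}\theta\Big).$$
The last step uses $1/\delta\le Ck_{\bar R}/\theta$ and $\tau_R\le\theta\ell_R$. As $\tau_n/\tau_R\le Cn/\bar R$, (2.16) follows.

*The case of $\xi_{n,x}$.* Put $y_s=x_s-x_n$ and $d_s=z_s-x-y_s=u_s-u_n+O(n^{-2})$. Then $\Delta D_s=D_s^{(1)}+D_s^{(2)}$, where
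$$D_s^{(1)}=\rho_\delta(y_{s-1}+d_{s-1})-\rho_\delta(y_{s-1}+d_s),\qquad D_s^{(2)}=\int_{y_{s-1}}^{y_s}\{\rho_\delta'(y)-\rho_\delta'(y+d_s)\}\,dy .$$

We have $D_s^{(1)}\prec w_s|\Delta u_s|$. With $a_*$ the maximum of $|a_{s-1}|$ over the block, the contribution of $D^{(1)}$ to $Q_R$ is
$$\prec p_na_*^2\,\frac{\min(R,R\delta\ell_R)}{R^2\tau_R}. \tag{2.17}$$
If $\tau_R=k_R$, this is at most $Cp_n\bar R^2/(Rk_R)\le C\bar R/R$. Otherwise $\theta\ell_R/\tau_R\le1+\ell_R/\theta$. By (2.5), every $r$ contributing to $a_s$ satisfies $rp_n\delta<\theta L_n$, so that $p_na_*^2\delta\prec\bar R\theta$. In both cases (2.17) obeys the bound in (2.16).

In $D^{(2)}$ the terms from the deterministic and the random position nearly cancel. Put $\eta=\ell_{\bar R}/k_{\bar R}$ and $\mu_s=\min(|y_s|,|y_s+d_s|)/\delta$. Lemma 2 and (2.3) give $d_s^2\prec\eta(|y_s|+\eta)$. Since $|y_s|\le\delta\mu_s+|d_s|$, it follows that $d_s^2\prec\eta(\delta\mu_s+\eta)$. Considering $\eta\le\delta$ and $\eta>\delta$ separately, we find
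$$\min(1,d_s^2/\delta^2)\prec(\eta/\delta)(1+\mu_s).$$
By (2.4), $|D_s^{(2)}|\le C|\Delta x_s|\min(1,|d_s|/\delta)\,w(\mu_s)$. Consequently
$$(D_s^{(2)})^2\prec(\eta/\delta)\,|\Delta x_s|^2\{w(y_s/\delta)+w_s\}.$$
Because $y_s$ is monotone, the block sum of $|\Delta x_s|w(y_s/\delta)$ is at most $C\delta$. By Lemma 4, that of $|\Delta x_s|w_s$ is $\prec\delta$. The contribution of $D^{(2)}$ to $Q_R$ is therefore
$$\prec\frac{p_n\bar R^2\eta}{R\ell_R}=\frac{p_n}{p_{\bar R}}\cdot\frac{\ell_{\bar R}}{\ell_R}\cdot\frac{\bar R}R\le\frac{\bar R}R .$$
This proves (2.16). □

*Conclusion of the proof.* Given $S^*$ and the fields $f_{r,\delta},g_{r,\delta}$, the sequence $\Psi_s$ is predictable with respect to $S$. Hence the variables
$$\exp\{\pm M(\xi)/v_n-V(\xi)/(2\kappa^2v_n^2)\}$$
have mean one. Let $\Sigma$ be their sum, with weights $n^{-5}$, over $n\le N$, $x\in n^{-2}\mathbb Z\cap I_n$, both signs and both choices of $\xi$. Then $E\Sigma\le C$, and for all these choices
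$$|M(\xi)|\le V(\xi)/(2\kappa^2v_n)+v_n\log(n^5\Sigma).$$
Let $M_n$ be the value of $M(\xi_{n,x})+b_nM(\zeta_{n,x})$ at $x=\hat z_n$. Lemma 7 gives $M_n\prec v_n$. Since $\hat z_n$ and $b_n$ are $\mathcal Y$-measurable, Lemma 6 gives $E[P_n\mid\mathcal Y]=E[M_n\mid\mathcal Y]$.

In Lemma 5, retain $P_n$ when $\theta\le\ell_n^{1/2}$ and replace it by $M_n$ otherwise. We obtain variables $W_n$ and an absolute $a_0$ with
$$E[1(\theta^*\le\theta)\dot Y_n\mid\mathcal Y]=E[W_n\mid\mathcal Y],\qquad |W_n|\le\Xi L_n^{a_0}\ell_n^{1/4}p_n^{-1/2}.$$
For $n<\theta$ we can take $W_n=0$.

Put $r_n=L_n^{a_0+2}\ell_n^{1/4}p_n^{-1/2}$, and give $\mathbb R^N$ the norm $\max_n|y_n|/r_n$. A function $\Phi$ as in Fact 3 satisfies $\sum_nr_n|\partial_n\Phi|\le1$. The map $\theta\mapsto(Y_n^\theta)_{n\le N}$ is continuous and piecewise continuously differentiable, so
$$\big|E\Phi(Y^\infty)-E\Phi(Y^{\theta^*})\big|=\Big|\int_1^NE\sum_{n\le N}\partial_n\Phi(Y^\theta)\,W_n\,\frac{d\theta}\theta\Big|\le C\int_1^\infty\frac{d\theta}{\theta L_\theta^2}.$$
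The right side is finite and does not depend on $N$.

By Fact 3 there is, for each $N$, a coupling of the laws of $Y^{\theta^*}$ and $Y^\infty$ with $E\max_{n\le N}|Y_n^{\theta^*}-Y_n^\infty|/r_n\le C$. These couplings of the infinite sequences have fixed marginals and so are tight. Under any weak limit point,
$$E\sup_n|Y_n^{\theta^*}-Y_n^\infty|/r_n\le C .$$
Glue the sample to the first sequence, and glue to the second a Kiefer process with $K(n,p_n)=\sigma_nY_n^\infty$. Lemma 3 holds simultaneously for all integers $\theta$, hence for $\theta^*$. Theorem 1 follows. □

### Proof of Theorem 2

Two lemmas are needed. The first allows us to work with the two marginal laws separately.

**LEMMA 8.** *Let $E_N\in\sigma(G_n:n\ge N)$ and $E_N'\in\sigma(K(n,\cdot):n\ge N)$. If $\limsup\{P(E_N)-P(E_N')\}>0$, then wp 1 the event $E_N\setminus E_N'$ occurs infinitely often.*

**PROOF.** Let $\Lambda$ be the event that it occurs finitely often. By the Hewitt–Savage law, each of the two sequences of $\sigma$-fields decreases to a trivial one. The reverse martingale theorem gives $P(E_N\cap\Lambda)=P(E_N)P(\Lambda)+o(1)$, and likewise for $E_N'$. Thus
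$$P(\Lambda)\{P(E_N)-P(E_N')\}\le P(\Lambda\cap E_N\setminus E_N')+o(1)\to0,$$
so that $P(\Lambda)=0$. □

**LEMMA 9.** *Let $0<p\le1$, $\lambda^2=pH$ and $1\le h\le\lambda$. Let $\pi_0=0,\pi_1,\dots,\pi_H$ be random variables. For $i<j$ and $v=p(j-i)$, suppose that the law of $\pi_j$ given $\pi_0,\dots,\pi_i$ is normal, with variance $\asymp v$ and with mean at most $C(|\pi_i|+v/\lambda)$ in modulus. Put $\mathcal O(y)=p\,\#\{1\le i\le H:\pi_i\le y\}$. Then*

(i) *$E\{\mathcal O(y+b)-\mathcal O(y)\}\le C\lambda b$ for all $y$ and all $b>0$;*

(ii) *$E\{\mathcal O(h)-2\mathcal O(0)+\mathcal O(-h)\}^2\le C\lambda h^3$;*

(iii) *$P\{\mathcal O(h+h^{1/2})-\mathcal O(h)\ge2c_0\lambda h^{1/2}\}\ge c_0$ for a constant $c_0>0$.*

**PROOF.** The conditional densities are at most $Cv^{-1/2}$. This gives (i), and it bounds the second moment of the increment in (iii) by $C\lambda^2h$. For $i\ge H/2$ the density of $\pi_i$ is at least $c/\lambda$ on $[0,2\lambda]$, so the mean of that increment is at least $c\lambda h^{1/2}$. The Paley–Zygmund inequality gives (iii).

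For (ii), let $\phi=1_{(0,h]}-1_{(-h,0]}$. On $\{|\pi_i|\le h\}$, the bound on the derivative of the normal density gives
$$|E[\phi(\pi_j)\mid\pi_0,\dots,\pi_i]|\le\min\{1,\,Ch^2(h+v/\lambda)v^{-3/2}\}.$$
Summed over $j>i$ and multiplied by $p$, this is at most $Ch^2$. Expand the square of $p\sum_i\phi(\pi_i)$ and use (i). □

Fix a small $\eta>0$ and let $N\to\infty$. The constants below do not depend on $\eta$. Write $p,k,\ell$ for $p_N,k_N,\ell_N$, and put
$$H=\lfloor\eta^2\ell^2/p\rfloor\le\eta^2N,\qquad\lambda=(pH)^{1/2}\sim\eta\ell,\qquad h=\eta\lambda^{1/2},\qquad D=(\eta h)^{1/2}.$$
Let $V_n=U_n(p_n)$ and $V_n'=p_n+K(n,p_n)/n$. On $N\le n\le N+H$ we compare the paths
$$\pi_n=N(V_n-V_N),\qquad \pi_n'=N(V_n'-V_N').$$
Let $\mathcal O$ and $\mathcal O'$ be their occupation functions, defined as in Lemma 9 with time counted from $N$. Set
$$E_N=\{\mathcal O(h)-2\mathcal O(0)+\mathcal O(-h)\ge c_0\lambda h^{1/2}\},$$
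$$E_N'=\{\mathcal O'(h+D)-2\mathcal O'(-D)+\mathcal O'(-h+D)\ge c_0\lambda h^{1/2}\}.$$
If $|X_n(p_n)-K(n,p_n)|\le D/2$ throughout the window, then $|\pi_n-\pi_n'|\le D$ there, and $E_N$ implies $E_N'$. Also $D\sim\eta^{5/4}\ell^{1/4}$. By Lemma 8, it suffices to prove for small $\eta$ that
$$\limsup P(E_N')\le C\eta^{1/2},\qquad\liminf P(E_N)\ge c. \tag{2.18}$$

*The Gaussian path.* The sequence $K(n,p_n)$ has the law of $p_nW(n(1-p_n)/p_n)$, where $W$ is a Wiener process. Let $N\le m<n\le N+H$ and $v=p(n-m)$. Given the path up to time $m$, the variable $\pi_n'$ is normal with variance $\asymp v$, and the conditional mean of $V_n'$ is
$$p_n+\frac{mp_n}{np_m}(V_m'-p_m).$$
We have $N(p_m-p_n)\le Cv/\ell$ and $1-mp_n/(np_m)\le Cv/k$. Hence the conditional mean of $\pi_n'$ is at most
$$C\{|\pi_m'|+v/\ell+v|K(N,p)|/k\}$$
in modulus. Lemma 9 therefore applies, given $K(N,p)$, on the event $|K(N,p)|\le k^{1/2}/\eta$. This event has probability at least $1-\eta^2$. Since
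$$\lambda^{1/2}h^{3/2}+\lambda D\le2\eta^{1/2}\lambda h^{1/2}, \tag{2.19}$$
parts (i) and (ii) give the first half of (2.18).

*The path of the order statistic.* Put
$$\nu_n(y)=n\{G_n(V_N+y/N)-G_n(V_N)\},\qquad J_n=nG_n(V_N)-\lceil k_n\rceil .$$
Then
$$\pi_n\le y\iff-(N/n)J_n\le(N/n)\nu_n(y). \tag{2.20}$$
Let $A_N$ be the event that
$$|X_N(p)|\le k^{1/2}/\eta,\qquad \nu_N(h)\ge h+2h^{1/2},\qquad \nu_N(-h)\ge-h .$$
The first condition has probability at least $1-C\eta^2$. Given a value of $V_N$ satisfying it, $\nu_N(h)$ and $-\nu_N(-h)-1$ are independent binomial variables with means $h+o(1)$ and variances $\sim h$. By the central limit theorem, $\liminf P(A_N)\ge c$.

Now condition on $U_1,\dots,U_N$, within $A_N$. Fact 4 provides a Gaussian walk $\tilde S_n$, with $\tilde S_N=0$ and step variance $V_N(1-V_N)$, such that
$$\tilde\pi_n=-(N/n)\{\tilde S_n+(n-N)(V_N-p)+n(p-p_n)\}$$
differs from $-(N/n)J_n$ by $O_P(\log\lambda)=o_P(D)$, uniformly in the window. Given its past at time $m$, $\tilde\pi_n$ is normal with variance $\asymp v$ and mean $(m/n)\tilde\pi_m+O(v/\lambda)$. So Lemma 9 applies to its occupation function $\tilde{\mathcal O}$.

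For $y=\pm h$, the sequence $\mu_n(y)=\nu_n(y)-\nu_N(y)-(n-N)y/N$ is a martingale with final variance at most $\eta^2h$. By Kolmogorov's inequality, both martingales stay within $D/2$ of zero except with probability $8\eta$. Moreover, $\nu_n(0)=0$ and
$$(N/n)\nu_n(y)=y+(N/n)\{\nu_N(y)-y+\mu_n(y)\}.$$
By (2.20), except with conditional probability $8\eta+o(1)$,
$$\mathcal O(h)-2\mathcal O(0)+\mathcal O(-h)\ge\tilde{\mathcal O}(h+h^{1/2}-D)-2\tilde{\mathcal O}(D)+\tilde{\mathcal O}(-h-D).$$
By (i), (ii) and (2.19), the right side differs from $\tilde{\mathcal O}(h+h^{1/2})-\tilde{\mathcal O}(h)$ by at most $C\eta^{1/2}\lambda h^{1/2}$ in mean. Part (iii) now shows that $E_N$ has conditional probability at least $c_0-C\eta^{1/2}-o(1)$. This proves (2.18), and with it Theorem 2. □

### Proof of Theorem 3

Again fix a small $\eta>0$ and let $N\to\infty$. Constants may depend on $s$ but not on $\eta$. Write $p=p_N$, $k=k_N$, $u=sp$ and $\delta=\eta k^{1/2}/N$. Note that $p\to0$.

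Let $N_1$ be the first $n$ with $sp_n\le u-\delta$. Let $N_2$ and $N_3$ be the first $n$ with $p_n\le u$ and with $p_n\le u-\delta$, respectively. By (1.1) and $\liminf\varepsilon_n>0$,
$$N/s\le N_2\le CN,\qquad N_1-N\asymp N_3-N_2\asymp N\delta/p=o(N),$$
and the levels at these times overshoot their targets by $O(p/N)$. Define
$$\Delta_1=X_{N_1}(sp_{N_1})-X_N(sp_N),\qquad\Delta_2=X_{N_3}(p_{N_3})-X_{N_2}(p_{N_2}).$$
Define $\Delta_1',\Delta_2'$ in the same way with $K(n,\cdot)$ in place of $X_n$. With $K_0$ as in Fact 1, put
$$D_1(v)=K_0(N_1,v-\delta)-K_0(N,v),\qquad D_2(v)=K_0(N_3,v-\delta)-K_0(N_2,v).$$
Up to terms $O_P(1)$, the pair $(\Delta_1',\Delta_2')$ has the law of $(D_1(u),D_2(u))$.

For the order statistics the arguments are shifted. Let
$$v_1=u+K_0(N,u)/N,\qquad v_2=u+K_0(N_2,u)/N_2 .$$
By Fact 2, uniformly in $v,v'$ and in $n,n'\le N_3$,
$$K_0(n,v)-K_0(n',v')=O_P\big(L_N^{1/2}(1+|n-n'|v+N|v-v'|)^{1/2}\big).$$
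All powers of $L_N$ are $k^{o(1)}$. Together with (2.1), this shows that the four order statistics at times $N,N_1,N_2,N_3$ lie within $O_P(k^{1/3}/N)$ of $v_1$, $v_1-\delta$, $v_2$ and $v_2-\delta$, respectively. A second application of (2.1) gives
$$\Delta_i=D_i(v_i)+o_P(k^{1/4}),\qquad i=1,2. \tag{2.21}$$

Write $K_0(n,v)=W(n,v)-vW(n,1)$ with $W$ a Brownian sheet. Uniformly for $v-u=O(k^{1/2}/N)$, the second term contributes $o_P(k^{1/4})$ to $D_i(v)$, because $p\to0$. What remains of $D_1(v)$ is the white noise of $(N,N_1]\times(0,v-\delta]$ minus that of $(0,N]\times(v-\delta,v]$. The same description holds for $D_2$, with $N_2,N_3$ in place of $N,N_1$. Computing areas, we find that these remaining parts have:

- variances $\asymp N\delta$, and increments in $v$ of variance at most $CN|v-v'|$;
- cross-covariance $N(\delta-|v-v'|)^++o(N\delta)$;
- covariances $O(N\delta)$ with $K_0(N,u)$ and with $K_0(N_2,u)$.

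Along a subsequence, therefore, the processes $y\mapsto(N\delta)^{-1/2}D_i(u+yk^{1/2}/N)$ and the variables $Nk^{-1/2}(v_i-u)$ converge jointly in law, locally uniformly in $y$. Denote the limits by $Z_i(y)$ and $y_i$. They are centered and jointly Gaussian, and $(y_1,y_2)$ is independent of $(Z_1,Z_2)$. Further,
$$\operatorname{Var}Z_i(y)\asymp1,\qquad EZ_1(y)Z_2(y')=(1-|y-y'|/\eta)^+ .$$
Since $N_2-N\ge cN$, we also have $\operatorname{Var}(y_1-y_2)\ge c$.

Now take
$$E_N=\{\Delta_1>\eta(N\delta)^{1/2},\ \Delta_2<-\eta(N\delta)^{1/2}\},\qquad E_N'=\{\Delta_1'>0,\ \Delta_2'<0\}.$$
The variables $Z_1(0)$ and $Z_2(0)$ have correlation at least $c$, so $\lim P(E_N')\le1/4-c$ along the subsequence. On the other hand, $|y_1-y_2|>\eta$ with probability at least $1-C\eta$, and on this event $Z_1(y_1)$ and $Z_2(y_2)$ are independent given $(y_1,y_2)$. By (2.21), $\liminf P(E_N)\ge1/4-C\eta$ along the same subsequence.

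For small $\eta$, Lemma 8 shows that wp 1 the event $E_N\setminus E_N'$ occurs infinitely often. Whenever it does, one of the four approximation errors is at least $\eta(N\delta)^{1/2}/2=\eta^{3/2}k_N^{1/4}/2$. All four times lie in $[N,CN]$, and Theorem 3 follows. □
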